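# Private Testing of Distributions via Self-Flattening: Optimal Bounds from Total Variation to Hellinger Distance at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sample-optimal distribution testers use part of the data to flatten the domain and then run a closeness test. Aliakbarpour, Diakonikolas, Kane and Rubinfeld proved a general theorem that makes such testers differentially private. It requires a "properness" condition, pays for the sensitivity of a problem-dependent statistic, and treats only the $\ell_1$-distance at constant confidence. We give a general private tester for count-based flattening that needs no properness condition and has constant sensitivity on every dataset. It works at every confidence level, under pure or approximate privacy, and for a whole scale of distances running from $\ell_1$ to Hellinger. With it we determine, up to universal constants and for each of these distances, the private sample complexity of (1) closeness testing with unequal sample sizes and (2) testing the joint independence of any number of variables.

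## 1 Introduction

A hypothesis test decides from samples whether an unknown distribution has a given property. Distribution property testing [BFR+00] asks how many samples this takes on a large discrete domain, when the distribution either has the property or is far from it. The answer depends on the domain size, on the meaning of "far", and on the permitted error probability $\delta$.

When samples describe people, the decision should also be differentially private [DMNS06]. Accuracy concerns typical datasets, but privacy must hold on all of them. This is a difficulty for the *flattening* method of [DK16], in which one sample can change the weight of many others.

Aliakbarpour, Diakonikolas, Kane and Rubinfeld [ADKR19] addressed the difficulty by averaging the statistic over permutations of the samples. Their Theorem 3.3 turns a "proper" flattening reduction into a $\xi$-private $\ell_1$-tester of constant confidence, using

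$$O\left(\frac{n'\sqrt{\mathbf E_F\min(\|p^{(F)}\|_2^2,\|q^{(F)}\|_2^2)}}{\epsilon^2}+\frac{\sqrt{n'\Delta(\overline Z)}}{\epsilon\sqrt\xi}\right)$$

test samples. Here $n'$ is the flattened domain size and $\Delta(\overline Z)$ is the sensitivity of the averaged statistic. Properness and sensitivity must be analyzed for each problem, and in their applications the sensitivity bound grows with the sample size.

**Our Contributions.** Our main result, Theorem 3.4, removes both the properness condition and the factor $\Delta(\overline Z)$ for flattenings whose bucket numbers are products of sample counts. It holds for every $\delta$ and every distance

$$d_a(p,q)=\|p^{1/a}-q^{1/a}\|_a,\qquad 1\le a\le2 .$$

Thus $d_1$ is the $\ell_1$-distance and $d_2$ is the Hellinger distance. Up to constants, a larger $a$ gives a stronger soundness guarantee. We apply the theorem to two problems.

*Closeness testing with unequal sample sizes:* from $s$ samples of $p$ and $k\ge s$ samples of $q$, both on $[n]$, decide whether $p=q$ or $d_a(p,q)\ge\epsilon$. Here put $N=n$.

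*Independence testing:* from $s$ samples of $p$ on $[n_1]\times\dots\times[n_d]$, decide whether $p$ is a product distribution or is $\epsilon$-far from all of them. Here $n=n_1=\max_jn_j$ and $N=\prod_jn_j$. We also allow $k\ge s$ unpaired samples of the first coordinate. The usual problem is the case $k=s$, up to a factor of two.

Let $L=\ln(1/\delta)$, and for pure privacy let $K=\xi^{-1}\ln(1/2\delta)$. For approximate privacy $K$ is given by (4). Define

$$S_0=\frac{\sqrt{NL}+L}{\epsilon^2}+\frac{\sqrt{NK}+K}{\epsilon^{a}}+\frac{N^{1/3}K^{2/3}}{\epsilon^{4/3}},\tag{1}$$

$$S(k)=S_0+\frac{\sqrt{NL\,n\min(n,k)}}{k\,\epsilon^{2a}}.\tag{2}$$

For both problems we prove that $s=\Theta(S(k))$ samples are necessary and sufficient. The constants do not depend on $a$ or $d$. Three consequences show what is gained.

- **Hellinger distance.** On an $n\times n$ table, with constant $\delta$ and $\xi\le1$, the complexity is $\Theta(n/(\epsilon^2\sqrt\xi)+1/(\epsilon^2\xi))$. Running an $\ell_1$-tester at distance $\epsilon^2$ costs $\Omega(n/\epsilon^4)$, and subsample-and-aggregate applied to a non-private tester costs $n/(\epsilon^2\xi)$. Without privacy, all the $d_a$ are equally hard on square tables. With privacy, their costs differ by up to a factor $1/\epsilon$.
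- **High confidence.** Repeating a constant-confidence tester multiplies every term by $L$. In (2), every term that involves the domain size is sublinear in $L$.
- **The setting of [ADKR19].** For $a=1$, $d=2$ and constant $\delta$, their privacy terms are $\sqrt{N\log n}/(\epsilon\sqrt\xi)+\log n/(\epsilon^2\xi)$. Ours are never larger in order, contain no logarithm, and are smaller by a factor $(\log n)/\epsilon$ for small $\xi$.

The tester is *self-flattening*: the pooled test samples also count toward the bucket numbers. A sample that affects many others therefore changes their weights only slightly. The weights do not depend on which distribution a test sample came from, so the statistic remains centered when $p=q$. The main technical work is to prove exponential tail bounds although the weights depend on the test samples.

**Related Work.** At constant confidence and in $\ell_1$, private identity testing and equal-size closeness testing were studied in [ADR18] and settled in [ASZ18, Zha21]. See [Kim26] for a permutation-calibrated test and [CS23] for unequal privacy levels. Without privacy, [DGKPP21] found the optimal dependence on $\delta$ in $\ell_1$ for closeness and two-variable independence. Non-private Hellinger testing at constant confidence was studied in [DK16, SST25], and [Sve26] removed the logarithmic factors for two-variable independence. Formula (2) agrees with these bounds. We know of no earlier tight private bound for either problem with $a>1$.

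Several ingredients come from earlier work. Our statistic descends from those of [CDVV14, ADKR19]. Weights built from smoothed marginals are used for Hellinger testing in [Sve26], and a Huber-type loss is used for uniformity testing in [GP22]. From [DGKPP21] we take symmetrization over the pooled sample, and the observation that noise from elements much heavier under $p$ can be charged to the signal. The lower bounds adapt the instances of [Pan08, BV15, DK16]. They use the KL method of [DGKPP21] and the coupling method of [ASZ18]. Transport inequalities are also used for private lower bounds in [Kim26].

## 2 Preliminaries

### 2.1 Definitions

**Notation:** Throughout, $a\in[1,2]$, $\epsilon\in(0,1]$ and $\delta\in(0,1/3]$. We write $x_+=\max(x,0)$. The symbol $\lesssim$ hides a universal constant, which may depend on the number $r$ of views (Definition 3.1) where that is present. We use the Chernoff bounds $\Pr[\mathbf{Poi}(\nu)<\nu/2]\le e^{-\nu/8}$ and $\Pr[\mathbf{Poi}(\nu)>2\nu]\le e^{-\nu/3}$.

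**Distances:** The Matusita distance $d_a$ is a metric. It contracts under marginalization, by Minkowski's inequality. It is unchanged when both arguments are tensored with the same distribution. Put

$$u=p+q,\qquad\theta_i=\frac{p(i)-q(i)}{u(i)},$$

with $\theta_i=0$ if $u(i)=0$. For $x\ge y\ge0$ with $x>0$ we have $a^{-1}x^{1/a-1}(x-y)\le x^{1/a}-y^{1/a}\le x^{1/a-1}(x-y)$. Together with Hölder's inequality this gives

$$\tfrac14\sum_iu(i)|\theta_i|^a\le d_a^a\le2\sum_iu(i)|\theta_i|^a,\qquad d_a^a\le d_1,\qquad d_a\lesssim d_2.\tag{3}$$

We also use the standard inequality $d_2^2\le\mathrm{KL}$.

**Distribution Testing:** An $(\epsilon,\delta)$-tester gives the following answers with probability at least $1-\delta$.

- **Completeness case:** it accepts if the property holds.
- **Soundness case:** it rejects if the input is at $d_a$-distance at least $\epsilon$ from the property.

**Flattening:** In [DK16], samples $F$ determine integers $b_i\ge1$, and element $i$ is split into $b_i$ equal buckets. The resulting distribution has $\|q^{(F)}\|_2^2=\sum_iq(i)^2/b_i$, on a domain of size $\sum_ib_i$.

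**Privacy:** Two datasets are neighbors if they differ in one record. The sensitivity of a statistic is its largest change between neighbors. For $\xi>0$ and $\zeta\in[0,1)$, an algorithm is $(\xi,\zeta)$-private if the probabilities $P,P'$ of any output event on neighbors satisfy $P\le e^\xi P'+\zeta$. With $\alpha=\zeta/(e^\xi-1)$, this reads $P+\alpha\le e^\xi(P'+\alpha)$. Define

$$K=K(\delta)=\frac1\xi\ln\frac{1/2+\alpha}{\delta+\alpha}=\frac1\xi\ln\Big(1+\frac{1/2-\delta}{\delta+\alpha}\Big).\tag{4}$$

By the last expression and concavity, $K(\delta/j)\le3jK(\delta)$ for $j\ge1$. The next lemma is the truncated Laplace mechanism (see [GDGK20]). It is proved in Appendix E.

**Lemma 2.1.** *Let $Z$ have sensitivity at most $\Delta$, and fix a threshold $z_0$. There is a $(\xi,\zeta)$-private rule that, with probability at least $1-\delta$, accepts when $Z\le z_0-\Delta K$ and rejects when $Z\ge z_0+\Delta K$.*

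## 3 A general method for privatizing closeness-based testers

We first describe the reductions we treat, then the statistic, and then the general theorem and its applications.

### 3.1 Reductions with count-based flattening

A reduction turns the input records into samples from two distributions $p,q$ on a domain $\Omega$ of size $N$, and into flattening samples. Each record contributes to at most one generated sample, chosen in advance. Privacy for the generated samples therefore implies privacy for the records.

**Definition 3.1** (Flattening scheme). *A scheme consists of maps $\pi_j:\Omega\to\Omega_j$, called views, and resolutions $\kappa_j>0$, for $j\in[r]$. We write $i_j=\pi_j(i)$, and $p_j,q_j,u_j$ for the images of $p,q,u$ under $\pi_j$. The slice $(j,x)$ is the set $\{i:i_j=x\}$.*

The corresponding non-private procedure draws $\mathbf{Poi}(\kappa_j)$ samples from $q_j$ for each $j$, and sets $b_i=\prod_j(1+\text{count of }i_j)$. In [DK16], closeness testing uses the identity as its only view, and independence testing uses the coordinates.

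### 3.2 A statistic with constant sensitivity

Let $k_1,\dots,k_r\ge s$. We use the independent counts

$$X_i\sim\mathbf{Poi}(sp(i)),\qquad Y_i\sim\mathbf{Poi}(sq(i)),\qquad F_j(x)\sim\mathbf{Poi}(k_jq_j(x)).$$

Let $t_i=X_i+Y_i$, and let $H_j(x)=\sum_{i:i_j=x}t_i$ be the number of test samples in a slice. Define

$$\hat u_j(x)=\frac{F_j(x)}{k_j}+\frac{(H_j(x)-2)_+}{s},\qquad\hat b_i=\prod_{j=1}^r\big(1+\kappa_j\hat u_j(i_j)\big).$$

Subtracting $2$ prevents a pair of colliding samples from lowering its own weight.

Let $h_T(x)=\sqrt{x^2+T^2}-T$, which is roughly quadratic for $|x|\le T$ and linear beyond. Let $R_t$ denote a sum of $t$ independent fair signs. For parameters $\tau,n'>0$, set

$$T_i=\sqrt{t_i}+\frac{t_i}{1+\tau}+\frac{s\,\hat b_i}{\tau n'},\qquad z_i=h_{T_i}(X_i-Y_i)-\mathbf E_R\,h_{T_i}(R_{t_i}),\qquad Z=\sum_iz_i.\tag{5}$$

Note that $z_i=0$ when $t_i\le1$.

**Lemma 3.2.** *For all parameters and all datasets, replacing one sample changes $Z$ by at most $4r+6$.*

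### 3.3 The general private tester

The accuracy of the tester depends on two numbers. They play the roles of the flattened domain size and the squared flattened norm. Put

$$\bar b_i=\prod_j\big(1+\kappa_ju_j(i_j)\big),\qquad\psi_j(x)=\big(1+\kappa_jq_j(x)\big)^{-2}+e^{-k_jq_j(x)/16}.$$

**Definition 3.3** (Size and norm bounds). *The pair $(n',\beta)$ bounds the scheme on $(p,q)$ if*

$$\sum_{i:\ \bar b_i>n'u(i)}\bar b_i\le n'\epsilon^{2a-2}\qquad\text{and}\qquad\sum_iq(i)^2\prod_j\psi_j(i_j)\le\beta.\tag{6}$$

---

**Algorithm 1** Private self-flattening tester

1. Set $Q=K+L$ and $\tau=MQ/(s\epsilon^2)$, where $M=M(r)$ is a large constant.
2. Draw independent Poisson sample sizes with means $s,s,k_1,\dots,k_r$. If any exceeds twice its mean, accept.
3. Read that many samples from $p,q,q_1,\dots,q_r$, and compute $Z$ by (5).
4. Apply Lemma 2.1 with $\Delta=4r+6$ and $z_0=\sqrt M\,Q$.

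---

**Theorem 3.4.** *Algorithm 1 is $(\xi,\zeta)$-private. There is a constant $C_r$ such that, if*

$$s\ge C_r\left(\frac{n'\sqrt{\beta L}}{\epsilon^2}+S_0\right),\tag{7}$$

*then it distinguishes $p=q$ from $d_a(p,q)\ge\epsilon$ with error at most $\delta$, on every $(p,q)$ on which $(n',\beta)$ bounds the scheme.*

**Remark 3.5** (Comparison with [ADKR19]). Let $a=1$ and $k_j=\max(s,\kappa_j)$. Then $n'$ may be any upper bound on $\sum_i\bar b_i$, the expected number of buckets when both distributions are used for flattening. Also $\psi_j\le17/(1+\kappa_jq_j)$, so by Jensen's inequality we may take $\beta=17^r\,\mathbf E_F\|q^{(F)}\|_2^2$.

At constant confidence the cost is therefore $n'\sqrt{\mathbf E_F\|q^{(F)}\|_2^2}/\epsilon^2$ plus $S_0$, which is the cost of private uniformity testing on $\Omega$ [ASZ18]. No further condition has to be checked. Our theorem covers the schemes of Definition 3.1, which suffice for both problems of [ADKR19]. It makes no claim about other proper procedures.

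**Remark 3.6** (Running time). Only observed elements contribute to $Z$, and the expectation in (5) is a sum of $t_i+1$ terms. For fixed $r$, the number of arithmetic and dictionary operations is linear in the number of samples.

### 3.4 Applications of the framework

In both theorems $C,c>0$ are universal, $k\ge s$, and $S(k)$ is given by (2).

**Theorem 3.7.** *Let $N=n\ge4$. If $s\ge CS(k)$, there is a $(\xi,\zeta)$-private $(\epsilon,\delta)$-tester for closeness in $d_a$ that uses $s$ samples from $p$ and $k$ from $q$. If $\epsilon\le1/400$ and $s<cS(k)$, there is none.*

**Theorem 3.8.** *Let $d\ge2$, $n=n_1\ge\dots\ge n_d\ge2$ and $N=\prod_jn_j$. If $s\ge CS(k)$, there is a $(\xi,\zeta)$-private $(\epsilon,\delta)$-tester for independence in $d_a$ that uses $s$ joint samples and $k$ samples of the first coordinate. If $\epsilon\le1/400$ and $s<cS(k)$, there is none. In particular, for $\epsilon\le1/400$ the sample complexity with joint samples alone is*

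$$\Theta\left(S_0+\min\left\{\frac{(nNL)^{1/3}}{\epsilon^{4a/3}},\ \frac{(n^2NL)^{1/4}}{\epsilon^{a}}\right\}\right).$$

The upper bounds are proved in Appendices B and C, and the lower bounds in Appendix D.

## A Proof of Theorem 3.4

We analyze the Poissonized experiment of Section 3.2 through four lemmas, proved in Appendix E. Hidden constants do not depend on $M$.

Let $\mathcal G$ consist of all the counts $t_i$ and $F_j(x)$. These determine the $T_i$. Put

$$\mu_i=\mathbf E[z_i\mid\mathcal G],\qquad\mu=\sum_i\mu_i,\qquad V=\sum_{i:t_i\ge2}\frac{t_i^2}{T_i^2},\qquad\Lambda=L+\ln(8r+16).$$

Note that $\Lambda\lesssim L$.

**Lemma A.1.** *We have $\mu_i=0$ if $\theta_i=0$, and always*

$$\mu_i\gtrsim\frac{\theta_i^2\,t_i(t_i-1)}{T_i+|\theta_i|t_i}.\tag{8}$$

*With probability at least $1-2e^{-\Lambda}$,*

$$|Z-\mu|\lesssim\sqrt{(V+(1+\tau)\mu)\Lambda}+(1+\tau)\Lambda .$$

The next two lemmas compare $\mu$ and $V$ with deterministic quantities. Let $\nu_i=su(i)$, and set

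$$B_i=1+\sqrt{\nu_i}+|\theta_i|\nu_i+\frac{\nu_i}\tau+\frac{s\bar b_i}{\tau n'},\qquad\Phi_i=\frac{\theta_i^2\nu_i^2}{B_i},\qquad\Phi=\sum_i\Phi_i .$$

**Lemma A.2.** *With probability at least $1-(r+1)e^{-\Lambda}$, we have $\Phi\lesssim\mu+\Lambda$.*

**Lemma A.3.** *Under (6), with probability at least $1-(r+1)e^{-\Lambda}$,*

$$V\lesssim(1+\tau)\mu+(\tau n')^2\beta+(1+\tau)^2\Lambda .$$

**Lemma A.4.** *Assume (6) and (7), with $C_r$ large in terms of $M$. If $d_a(p,q)\ge\epsilon$, then $\Phi\gtrsim MQ$.*

**Proof of Theorem 3.4:** The sample sizes in Step 2 are independent of the data. For each choice of them the output is private, by Lemmas 3.2 and 2.1. Hence the algorithm is private.

Step 2 stops with probability at most $(r+2)e^{-s/3}\le\delta/4$. The events of Lemmas A.1–A.3 all hold except with probability $(2r+4)e^{-\Lambda}=\delta/4$. On these events, the AM–GM inequality gives

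$$|Z-\mu|\le\mu/2+O\big(\tau n'\sqrt{\beta L}+\tau L+L\big).$$

If $C_r\ge M$, then (7) gives $\tau(n'\sqrt{\beta L}+L)\le Q$. Thus $|Z-\mu|\le\mu/2+O(Q)$.

**Completeness case:** here $\mu=0$, so $Z\le O(Q)$.

**Soundness case:** Lemmas A.2 and A.4 give $Z\ge\Omega(MQ)-O(Q)$.

For large $M$, in both cases $Z$ lies on the correct side of $\sqrt M\,Q$, with margin at least $6\Delta Q\ge\Delta K(\delta/2)$. The rule of Lemma 2.1 does not depend on $\delta$, so it then errs with probability at most $\delta/2$. The total error is at most $\delta$. $\square$

## B Testing closeness with unequal sample sizes

One computation serves both applications. Put $\omega=\epsilon^{2a-2}$, so that $\epsilon^2\le\omega\le1$.

**Lemma B.1.** *Let $\Omega=\Omega_1\times\dots\times\Omega_r$ with $N_j=|\Omega_j|$. Take the coordinates as views, with $\kappa_j=N_j/\omega$. Consider the pairs $(p,q)$ such that $q=\bigotimes_jq_j$, and either $r=1$ or $p_j=q_j$ for all $j$. A single pair $(n',\beta)$ bounds the scheme on all of them, and*

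$$n'\sqrt\beta\lesssim\sqrt N\prod_j(1+\gamma_j),\qquad\gamma_j=\frac{\sqrt{N_j\min(N_j,k_j)}}{\omega k_j}.$$

**Proof:** Take $n'=r4^rN/\omega^r$. We have

$$\bar b_i=\frac N{\omega^r}\prod_j\Big(\frac\omega{N_j}+u_j(i_j)\Big).$$

The assumptions give $\prod_ju_j(i_j)\le2^ru(i)$. So if $u_j(i_j)\ge\omega/N_j$ for every $j$, then $\bar b_i\le n'u(i)$. For a fixed $j$, the sum of $\bar b_i$ over the elements with $u_j(i_j)<\omega/N_j$ is at most $(N/\omega^r)\cdot2\omega\cdot3^{r-1}$. Summing over $j$ proves the first inequality of (6).

The second sum in (6) factorizes over $j$. Since $y^2e^{-y/16}\lesssim\min(1,y)$ for $y\ge0$,

$$\sum_xq_j(x)^2\psi_j(x)\lesssim\frac{N_j}{\kappa_j^2}+\frac{\min(N_j,k_j)}{k_j^2}=\frac{\omega^2}{N_j}(1+\gamma_j^2).$$

Multiplying these bounds gives the required $\beta$. $\square$

**Proof of the upper bound in Theorem 3.7:** Run Algorithm 1 with $r=1$ and with means $s/4$ and $k/4$ in place of $s$ and $k_1$. The available samples suffice. By Lemma B.1,

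$$\frac{n'\sqrt{\beta L}}{\epsilon^2}\lesssim\frac{\sqrt{NL}}{\epsilon^2}\left(1+\frac{\sqrt{n\min(n,k)}}{\omega k}\right)\le S(k).\tag{9}$$

So (7) holds when $C$ is large. $\square$

## C Testing independence of several random variables

**Proof of the upper bound in Theorem 3.8:** We group the coordinates, as in [DK16]. Let $j$ be the first index with $n_1\cdots n_j>\sqrt N$. Form the blocks $\{1,\dots,j-1\}$, $\{j\}$ and $\{j+1,\dots,d\}$, and drop any that are empty. Each block has a domain of size at most $\sqrt N$, except the block $\{1\}$ when $n>\sqrt N$.

Let $q$ be the product of the block marginals of $p$. If $p$ is a product, then $p=q$ and each block marginal is a product. If $p$ is $\epsilon$-far from every product, the triangle inequality leaves two possibilities. Either $d_a(p,q)\ge\epsilon/3$, or the marginal on one of the two outer blocks is $\epsilon/3$-far from every product.

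We test these conditions on disjoint records, each with error $\delta/3$, and accept if all tests accept. Because the records are disjoint, the combined test is private.

*Across blocks.* Use the blocks as views, so $r\le3$. A sample of $q$ is assembled from $r$ joint samples. Run Algorithm 1 at distance $\epsilon/3$ with test mean $s/100$.

A block of size at most $\sqrt N$ takes its flattening samples from joint samples, also with mean $s/100$. For such a block, $\gamma_j\lesssim\sqrt N/(\epsilon^2s)\lesssim1$. If $n>\sqrt N$, the block $\{1\}$ uses the unpaired samples, with mean $k/2$. Lemma B.1 again gives (9), so Theorem 3.4 applies.

*Within a block.* Let $v$ be the block marginal, on $D\le\sqrt N$ elements. Let $\hat v$ be the empirical distribution of $s'=\lfloor s/3\rfloor$ samples. Agrawal [Agr20] proved that

$$\mathbf E\,e^{y\,\mathrm{KL}(\hat v\|v)}\le(1-y/s')^{-(D-1)}\qquad(0\le y<s').$$

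Taking $y=s'/2$ gives $\mathrm{KL}(\hat v\|v)\lesssim(D+L)/s'$ with probability at least $1-\delta/6$. By (3), on this event $d_a(\hat v,v)\le\epsilon/9$.

Let $\mathcal N$ be the set of distributions within $d_a$-distance $\epsilon/9$ of a product. The statistic $Z'=s'\inf_{w\in\mathcal N}\|\hat v-w\|_1$ has sensitivity at most $2$. On the event above, $Z'=0$ if $v$ is a product. If $v$ is $\epsilon/3$-far from every product, then $\hat v$ is $\epsilon/9$-far from $\mathcal N$, and (3) gives $Z'\ge s'(\epsilon/9)^a$. Since $s\epsilon^a\ge CK$, Lemma 2.1 separates the two cases with error $\delta/6$. $\square$

We do not claim that $Z'$ is efficiently computable. For fixed $d$ it is not needed: using the $d$ coordinates as views gives a linear-time tester, with a constant depending on $d$.

**Joint samples alone.** Half of the joint samples can serve as unpaired samples. Conversely, a tester may ignore its unpaired samples. Given the lower bound below, the complexity is therefore determined by the condition $s\gtrsim S(s)$. This condition means $s\gtrsim S_0$ and $s^4\gtrsim NLn\min(n,s)/\epsilon^{4a}$, which gives the last formula of Theorem 3.8.

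## D Lower bounds

Assume $\epsilon\le1/400$. Consider a table $[n]\times[m]$ with $n,m\ge2$ and $N=nm$. Let $U$ be uniform on $[m]$. For a distribution $p$ on the table, let $\rho$ be its row marginal and $p_x$ its conditional distribution in row $x$. Call $p$ *anchored* if the rows with $p_x=U$ have total mass at least $1/2$.

In the *table problem* we receive $s$ samples of $p$ and $k\ge s$ samples of $\rho$. We must accept if $p=\rho\otimes U$. We must reject if $p$ is anchored and $d_a(p,\rho\otimes U)\ge3\epsilon$.

**Theorem D.1.** *A $(\xi,\zeta)$-private algorithm that solves the table problem with error $\delta$ has $s\gtrsim S(k)$.*

This implies both lower bounds. A closeness tester on $[n]$ solves the table problem on $[\lfloor n/2\rfloor]\times[2]$ with $q=\rho\otimes U$. Samples of $q$ are obtained by appending fair bits to samples of $\rho$.

For independence, let the rows be the first coordinate and the columns all the others. Then $\rho\otimes U$ is a $d$-fold product. If $p$ is anchored, then for every product $v\otimes w$ of a row and a column distribution,

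$$d_a(p,\rho\otimes w)^a\ge\sum_{x:p_x\ne U}\rho(x)\big(d_a(p_x,w)^a+d_a(U,w)^a\big)\ge2^{1-a}d_a(p,\rho\otimes U)^a .$$

Also $d_a(p,\rho\otimes w)\le d_a(p,v\otimes w)+d_a(v,\rho)\le2d_a(p,v\otimes w)$. Hence $d_a(p,\rho\otimes U)\le3d_a(p,v\otimes w)$, and an independence tester solves the table problem.

We now prove Theorem D.1. Let $m'=\lfloor m/2\rfloor\ge m/3$. For $\sigma\in\{\pm1\}^{m'}$ and $\eta\in(0,1]$, let $U_{\sigma,\eta}$ give columns $2y-1$ and $2y$ the masses $(1\pm\eta\sigma_y)/m$. A leftover column keeps mass $1/m$. Then

$$d_a(U_{\sigma,\eta},U)^a\ge\tfrac13\big(1-(1-\eta)^{1/a}\big)^a\ge\eta^a/12,\qquad d_a(U_{\sigma,1},U)^a\ge1/3.\tag{10}$$

We also use a consequence of data processing. If a test distinguishes two laws with error at most $\delta'=5\delta/4$ under each, then their KL divergence is at least $(1-2\delta')\ln\frac{1-\delta'}{\delta'}\gtrsim L$.

### D.1 The terms of $S_0$

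Give each of the first $n-1$ rows mass $\lambda/(n-1)$, where $\lambda\le1/2$, and give row $n$ the remaining mass. In the null instance all rows are uniform. In the alternative, each of the first $n-1$ rows is $U_{\sigma,\eta}$ for an independent uniform $\sigma$. By (10), the alternative must be rejected for each of the choices

$$(\lambda,\eta)=(1/2,\ 72\epsilon)\qquad\text{and}\qquad(\lambda,\eta)=(27\epsilon^a,\ 1).\tag{11}$$

There are $P=(n-1)m'\ge N/6$ perturbed pairs of cells. The samples of $\rho$, and the assignment of joint samples to pairs or to unperturbed cells, have the same law in both instances. They are independent of the signs. Condition on them; the pairs are then independent. The number $t$ of samples in a given pair satisfies $\mathbf Et\le\nu$ and $\mathbf Et(t-1)\le\nu^2$, where $\nu=s\lambda/P$.

Within that pair, the null instance gives $t$ fair bits. The alternative gives an equal mixture of two product laws, with biases $\pm\eta$. Let $I_t$ be the KL divergence of this mixture from the fair bits. Convexity gives $I_t\le t\eta^2$. Also

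$$1+\chi^2=\tfrac12\big((1+\eta^2)^t+(1-\eta^2)^t\big)\le\cosh(t\eta^2)\le e^{t^2\eta^4/2},$$

and $I_0=I_1=0$. Thus $I_t\le\min(t\eta^2,\ t(t-1)\eta^4)$. Summing over pairs,

$$L\lesssim P\min(\nu\eta^2,\ \nu^2\eta^4).\tag{12}$$

Marton's inequality [Mar86] states that a law on $t$ coordinates, at KL divergence $I$ from a product law, can be coupled to it with expected Hamming distance at most $\sqrt{tI/2}$. Apply it within each pair, and make all other data identical. We have $t\sqrt{(t-1)_+}\le t(t-1)$, and $\mathbf E\,t\sqrt{(t-1)_+}\le\nu^{3/2}$ by Cauchy–Schwarz. So the expected Hamming distance $D$ between the two datasets satisfies

$$D\le P\min(\eta\nu,\ \eta^2\nu^2,\ \eta^2\nu^{3/2}).\tag{13}$$

Let $E$ be the event that the Hamming distance is at most $6D$, so $\Pr[E]\ge5/6$. Let $f_1,f_0$ be the rejection probabilities on the alternative and null datasets. Iterating the privacy inequality gives $f_1\mathbf 1_E+\alpha\le e^{6\xi D}(f_0+\alpha)$. Taking expectations, and using $1-\delta-1/6\ge1/2$,

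$$1/2+\alpha\le e^{6\xi D}(\delta+\alpha).$$

That is, $D\ge K/6$. With (12) and (13) this yields

$$s\lambda\gtrsim\frac{\sqrt{NL}+L}{\eta^2}+\frac{\sqrt{NK}+K}\eta+\frac{N^{1/3}K^{2/3}}{\eta^{4/3}}.$$

The two choices in (11) together give $s\gtrsim S_0$.

### D.2 The remaining term

Let $\lambda=324\epsilon^a\le1$. We must show that

$$s\gtrsim\frac{\sqrt{NLn\min(n,k)}}{k\lambda^2}.\tag{14}$$

Fix a large constant $A$, and then a small constant $c_1\le1/A$. If $k\lambda\ge c_1n$, then (14) follows from $s\gtrsim\sqrt{NL}/\epsilon^2$. So assume $k\lambda<c_1n$. Then $L\lesssim s\epsilon^2\le c_1n$.

Put $s'=As$, $k'=Ak$ and $g=\min(n,k)/(2n)$. Row $n$ has weight $1$. Each other row is independently *heavy* with probability $g$, with weight $1/k'$. Otherwise it is *light*, with weight $\lambda/n$. In the null instance all rows are uniform. In the alternative, each light row is $U_{\sigma,1}$ for an independent uniform $\sigma$. Let $W\ge1$ be the total weight, and obtain $p$ by normalizing. Draw $\mathbf{Poi}(s'W)$ samples of $p$ and $\mathbf{Poi}(k'W)$ samples of $\rho$.

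We know that $k\ge s\gtrsim L$ and $n\gtrsim L/c_1$. By Chernoff bounds and the choice of $A$ and $c_1$, the following all hold except with probability $\delta/4$:

- at most $k'$ rows are heavy, so $W\le3$;
- at least $n/4$ rows are light;
- at least $s$ samples of $p$ and $k$ samples of $\rho$ are drawn.

In that case the light rows have total mass between $\lambda/12$ and $1/2$. So the alternative is anchored, and by (10) it has $d_a(p,\rho\otimes U)^a\ge\lambda/36\ge(3\epsilon)^a$. The algorithm therefore distinguishes the two experiments with error $5\delta/4$, and their KL divergence is $\gtrsim L$.

We now bound this divergence from above. The rows are independent. The data in a row consist of the number $f$ of unpaired samples, the number $t$ of joint samples, and $t$ column labels. Put $\ell=k'\lambda/n\le1$ and $b=s/k\le1$. The law of $(f,t)$ is $P_h=\mathbf{Poi}(1)\otimes\mathbf{Poi}(b)$ for a heavy row, and $P_l=\mathbf{Poi}(\ell)\otimes\mathbf{Poi}(\ell b)$ for a light row.

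The $\chi^2$-divergence of $t$ labels in a perturbed row from $U^{\otimes t}$ is

$$\chi_t^2=\mathbf E(1+\Xi)^t-1,\qquad\Xi=\frac2m\sum_{y\le m'}\sigma_y .$$

The variable $\Xi$ is symmetric, with $|\Xi|\le1$ and $\mathbf E\Xi^2\le2/m$. Hence $\chi_t^2=0$ for $t\le1$, and $\chi_t^2\le2^{t+1}/m$ in general. The $\chi^2$-divergence between the two laws of one row is

$$\sum_{f,t}\frac{(1-g)^2P_l(f,t)^2}{gP_h(f,t)+(1-g)P_l(f,t)}\,\chi_t^2\le\frac{e^2}g\sum_{f\ge0}\frac{\ell^{2f}}{f!}\sum_{t\ge2}\frac{(\ell^2b)^t}{t!}\cdot\frac{2^{t+1}}m\lesssim\frac{\ell^4b^2}{gm}.$$

Since $\mathrm{KL}\le\chi^2$, summing over rows gives

$$L\lesssim\frac{n\ell^4b^2}{gm}\lesssim\frac{k^2s^2\lambda^4}{Nn\min(n,k)}.$$

This is (14), and Theorem D.1 follows. $\square$

## E Proofs of the lemmas

We use four properties of $h_T$. Write $\varrho=\sqrt{x^2+T^2}$, so that $h_T(x)=x^2/(\varrho+T)$.

- **(H1)** $h_T$ is even, convex and $1$-Lipschitz, and $0\le h_T(x)\le\min(|x|,x^2/2T)$.
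- **(H2)** If $T'\ge T$, then $0\le h_T(x)-h_{T'}(x)\le(1-T/T')|x|$. Indeed $\partial_Th_T=-h_T/\varrho$, so $h_T$ is nonincreasing and $Th_T$ is nondecreasing in $T$.
- **(H3)** $\sqrt{h_T}$ is $T^{-1/2}$-Lipschitz, because $(h_T')^2/(4h_T)=(\varrho+T)/(4\varrho^2)\le1/T$.
- **(H4)** $h_T''(x)=T^2/\varrho^3\ge1/(71T)$ for $|x|\le4T$.

### E.1 Proof of Lemma 2.1

For $z\ge0$, define $\Gamma(-z)=\big((1/2+\alpha)e^{-\xi z}-\alpha\big)_+$ and $\Gamma(z)=1-\Gamma(-z)$. Reject with probability $\Gamma((Z-z_0)/\Delta)$.

The function $\Gamma$ is continuous and piecewise smooth, with $0\le\Gamma'\le\xi(\min(\Gamma,1-\Gamma)+\alpha)$. Hence $\ln(\Gamma+\alpha)$ and $\ln(1-\Gamma+\alpha)$ are $\xi$-Lipschitz, which gives privacy. Accuracy follows from $\Gamma(-K)=\delta$ and monotonicity. $\square$

### E.2 Proof of Lemma 3.2

Suppose $T_i$ is raised to $T_i'$ while the arguments of $h$ in (5) are kept fixed. By (H2), both terms of $z_i$ decrease by amounts in $[0,(1-T_i/T_i')t_i]$. So $z_i$ changes by at most $(1-T_i/T_i')t_i$.

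Now raise one value $\hat u_j(x)$ by at most $1/s$, and write $H=H_j(x)$. Only the slice $(j,x)$ is affected, and in it

$$1-\frac{T_i}{T_i'}\le\frac1{1+s\hat u_j(x)}\le\frac1{\max(1,H-1)}.$$

So $Z$ changes by at most $H/\max(1,H-1)\le2$. This covers adding a flattening sample.

A test sample at $i$ is added in three steps.

1. Update the $r$ values $\hat u_j(i_j)$, keeping the old counts elsewhere. This costs at most $2r$.
2. Replace $t_i$ by $t_i+1$ in $T_i$. Then $T_i/T_i'\ge t_i/(t_i+1)$, so this costs at most $1$.
3. Update the two arguments of $h$. By (H1) this costs at most $2$.

Adding a sample thus costs at most $2r+3$. A replacement is one removal and one addition. $\square$

### E.3 Proof of Lemma A.1

Condition on $\mathcal G$. The variables $X_i-Y_i$ are then independent, and $X_i-Y_i$ is a sum of $t_i$ independent signs with mean $\theta_i$. So $\mu_i=0$ when $\theta_i=0$. Fix $i$ with $t_i\ge2$, and drop the index from $t,T,\theta$. Note that $T\ge\sqrt t>1$. By symmetry assume $\theta\ge0$.

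*The mean.* Generate each sign by forcing it to be $+1$ with probability $\theta$, and otherwise making it fair. The number of forced signs is $J\sim\mathbf{Bin}(t,\theta)$. With $A_j=\mathbf Eh_T(j+R_{t-j})$, we have $\mu_i=\mathbf E[A_J-A_0]$.

Let $g(x)=\frac12(h_T(x+1)-h_T(x-1))$. It is odd and nondecreasing, and $g'\ge1/(71T)$ on $[-3T,3T]$ by (H4). For $0\le j<t$, let $R=R_{t-j-1}$. Then $\mathbf Eg(R)=0$, and $\Pr[|R|\le2T]\ge3/4$ by Chebyshev's inequality. Therefore

$$A_{j+1}-A_j=\mathbf E[g(j+R)-g(R)]\gtrsim\frac{\min(j,T)}T .$$

Summing over $j<J$ gives $A_J-A_0\gtrsim J(J-1)/(T+J)$. With $J'\sim\mathbf{Bin}(t-2,\theta)$, Jensen's inequality gives

$$\mathbf E\frac{J(J-1)}{T+J}=t(t-1)\theta^2\,\mathbf E\frac1{T+2+J'}\ge\frac{t(t-1)\theta^2}{T+2+\theta t}.$$

This proves (8).

*Concentration.* Let $G=\sqrt{h_T(X_i-Y_i)}$, $G_0=G-\mathbf EG$ and $v=t/T\le1+\tau$. By (H3) and the bounded differences inequality, $G_0$ is sub-Gaussian with variance proxy $v$. Consequently $\mathbf Ee^{y(G_0^2-\mathbf EG_0^2)}\le e^{O(y^2v^2)}$ for $|y|\le c/v$, with $c$ universal [Ver18, Section 2.7].

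We have $z_i-\mu_i=2(\mathbf EG)G_0+G_0^2-\mathbf EG_0^2$. By (H1), $(\mathbf EG)^2\le\mathbf EG^2\le\mu_i+v/2$. Cauchy–Schwarz now gives

$$\ln\mathbf Ee^{y(z_i-\mu_i)}\lesssim y^2\big((1+\tau)\mu_i+v^2\big)\qquad\text{for }|y|\le\frac c{2(1+\tau)}.$$

Summing over $i$ and applying the Chernoff bound to both tails finishes the proof. $\square$

### E.4 Proof of Lemma A.2

We bound $\mu$ below by a sum of independent variables, minus one loss term for each view. Each loss term is itself a sum of independent variables. Elements and slices of zero $u$-mass can be ignored.

Let $m_i=\max(2,\nu_i/2)$ and $w_i=\theta_i^2(m_i-1)/B_i\in[0,1]$. Define $g_i=w_im_i\mathbf 1\{t_i\ge m_i\}$. Then

$$g_i\le t_i,\qquad g_i\le\theta_i^2t_i(t_i-1)/B_i.\tag{15}$$

*The independent sum.* We claim that

$$-\ln\mathbf Ee^{-m_i\mathbf 1\{t_i\ge m_i\}}\gtrsim\min(\nu_i,\nu_i^2).$$

For $\nu_i\le4$, this follows from $\Pr[t_i\ge2]\ge e^{-4}\nu_i^2/2$. For $\nu_i>4$, the expectation is at most $e^{-\nu_i/8}+e^{-\nu_i/2}\le e^{-\nu_i/16}$.

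Also $m_i-1\ge\max(1,\nu_i)/4$. Jensen's inequality for the concave map $y\mapsto y^{w_i}$ therefore gives $\mathbf Ee^{-g_i}\le e^{-c_0\Phi_i}$ for a universal $c_0>0$. The $g_i$ are independent, so except with probability $e^{-\Lambda}$,

$$\sum_ig_i\ge c_0\Phi-\Lambda.\tag{16}$$

*The losses.* Let $A\ge9$ be a constant, chosen below. Call the slice $(j,x)$ *overloaded* if $\hat u_j(x)>Au_j(x)$. Fix a slice and write $O$ for this event. Abbreviate $H=H_j(x)$, $F=F_j(x)$, $v=u_j(x)$ and $G=\sum_{i:i_j=x}g_i$. By (15), $G\le H$.

A Poisson variable $t$ with mean $\nu$ satisfies $\mathbf E[t(t-1)f(t)]=\nu^2\mathbf Ef(t+2)$. The shift by $2$ cancels the subtraction in $\hat u_j$. Using (15) again,

$$\mathbf Ee^{G\mathbf 1_O}\le1+\mathbf E[Ge^H\mathbf 1_O]\le1+e^2\,\mathbf E\big[e^H\mathbf 1\{D>A\}\big]\sum_{i:i_j=x}\Phi_i,$$

where $D=(F/k_j+H/s)/v$. Here $H\sim\mathbf{Poi}(sv)$, and $F$ is an independent Poisson variable with mean at most $k_jv$. We bound the last expectation in two cases.

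- If $sv\le1$, it is at most $\mathbf E[e^HD]/A\le e^{e-1}(1+e)/A\le21/A$.
- If $sv>1$, use $\mathbf 1\{D>A\}\le e^{sv(D-A)}$. Since $s\le k_j$, it is at most $e^{-Asv}\,\mathbf Ee^{2H}\,\mathbf Ee^{sF/k_j}\le e^{(e^2+e-2-A)sv}\le e^{9-A}$.

Choose $A=A(r)$ so that $e^2\max(21/A,e^{9-A})\le c_0/(2r)$. For a fixed $j$, the variables $G\mathbf 1_O$ of different slices are independent. Hence, except with probability $e^{-\Lambda}$,

$$\sum_{i:\ (j,i_j)\text{ overloaded}}g_i\le\frac{c_0\Phi}{2r}+\Lambda.\tag{17}$$

*Conclusion.* Suppose $i$ lies in no overloaded slice, so that $\hat b_i\le A^r\bar b_i$. With $\hat b_i$ held fixed, the right side of (8) is nondecreasing in $t_i\ge1$. At $t_i=m_i\le2+\nu_i$, its denominator is at most $A^rB_i$. Thus $\mu_i\gtrsim g_i$. All other $\mu_i$ are nonnegative. Subtracting (17) for each $j$ from (16) gives $\mu\gtrsim c_0\Phi/2-(r+1)\Lambda$. $\square$

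### E.5 Proof of Lemma A.3

First let $\theta_i>1/2$ and $t_i\ge2$. Since $t_i\le(1+\tau)T_i$ and $T_i\ge1$, inequality (8) gives $t_i^2/T_i^2\lesssim(1+\tau)\mu_i$. These elements contribute $O((1+\tau)\mu)$ to $V$.

All other elements have $\nu_i\le4sq(i)$. Let $f_j(x)=1+\kappa_jF_j(x)/k_j$. Replacing $\hat b_i$ by $\prod_jf_j(i_j)$ can only increase the term of $V$ for $i$. Call the new term $V_i'$. Given the flattening counts, the $V_i'$ are independent, and

$$0\le V_i'\le\min\Big\{(1+\tau)^2,\ \ t_i,\ \ 2t_i(t_i-1)(\tau n'/s)^2\prod_jf_j(i_j)^{-2}\Big\}.$$

For $0\le j\le r$, define

$$W_j=\sum_i\min\Big\{sq(i),\ \ (\tau n'q(i))^2\prod_{l\le j}\psi_l(i_l)\prod_{l>j}f_l(i_l)^{-2}\Big\}.$$

The conditional mean of $\sum_iV_i'$ is at most $32W_0$. Using $e^y\le1+2y$ on $[0,1]$, except with probability $e^{-\Lambda}$ we have

$$\sum_iV_i'\le64W_0+(1+\tau)^2\Lambda .$$

By (6), $W_r\le(\tau n')^2\beta$. It therefore suffices to show that, for each $j\in[r]$, except with probability $e^{-\Lambda}$,

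$$W_{j-1}\le5W_j+16\Lambda.\tag{18}$$

Condition on $F_l$ for all $l>j$. Let $w_x(y)$ be the part of the sum $W_j$ over the slice $(j,x)$, with $y$ in place of $\psi_j(x)$. Then

$$W_j=\sum_xw_x(\psi_j(x)),\qquad W_{j-1}=\sum_xw_x(f_j(x)^{-2}).$$

Each $w_x$ is concave and nondecreasing, and vanishes at $0$. It is bounded by $sq_j(x)\le\ell_x$, where $\ell_x=k_jq_j(x)$.

Let $U_x=\mathbf 1\{F_j(x)<\ell_x/2\}$. These indicators are independent, with $\mathbf EU_x\le e^{-\ell_x/8}$. If $U_x=0$, then $f_j(x)^{-2}\le4\psi_j(x)$, and always $f_j(x)^{-2}\le1$. Hence

$$W_{j-1}\le4W_j+\sum_xU_xw_x(1).$$

Concavity gives $e^{-\ell_x/16}w_x(1)\le w_x(e^{-\ell_x/16})\le w_x(\psi_j(x))$. Therefore

$$\mathbf Ee^{U_xw_x(1)/16}\le1+e^{-\ell_x/8}\cdot\frac{w_x(1)}{16}\,e^{\ell_x/16}\le e^{w_x(\psi_j(x))/16}.$$

By Markov's inequality, $\sum_xU_xw_x(1)\le W_j+16\Lambda$ except with probability $e^{-\Lambda}$. This proves (18). $\square$

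### E.6 Proof of Lemma A.4

Partition $\Omega$ into five classes according to which summand of $B_i$ is largest, breaking ties toward the earlier summand. By (3), some class $E$ has $\sum_Eu(i)|\theta_i|^a\ge\epsilon^a/10$. It follows that

$$\sum_{i\in E}\nu_i|\theta_i|^y\gtrsim s\,\epsilon^{\max(a,y)}\qquad(1\le y\le2).\tag{19}$$

For $y\le a$ this uses $|\theta_i|\le1$. For $y>a$ it uses Hölder's inequality and $\sum_iu(i)=2$.

On $E$, the denominator $B_i$ is at most five times its largest summand. We apply (19) in each case.

1. **The summand $1$.** By Cauchy–Schwarz, $\Phi\gtrsim\sum_E(\nu_i\theta_i)^2\gtrsim(s\epsilon^a)^2/N$.
2. **The summand $\sqrt{\nu_i}$.** By Hölder's inequality, $\Phi\gtrsim\sum_E(\nu_i|\theta_i|^{4/3})^{3/2}\gtrsim(s\epsilon^{\max(a,4/3)})^{3/2}/\sqrt N$.
3. **The summand $|\theta_i|\nu_i$.** Here $\Phi\gtrsim\sum_E\nu_i|\theta_i|\gtrsim s\epsilon^a$.
4. **The summand $\nu_i/\tau$.** Here $\Phi\gtrsim\tau\sum_E\nu_i\theta_i^2\gtrsim\tau s\epsilon^2=MQ$.
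5. **The summand $s\bar b_i/(\tau n')$.** Here $\bar b_i>n'u(i)$ on $E$. By Cauchy–Schwarz and (6),
$$\Phi\gtrsim\frac{\tau n'}s\cdot\frac{(s\epsilon^a)^2}{n'\epsilon^{2a-2}}=\tau s\epsilon^2=MQ .$$

Finally, $N^{1/3}y^{2/3}\le\sqrt{Ny}+y$ for every $y\ge0$. Applying this with $y=K$ and $y=L$ shows that

$$S_0\gtrsim\frac{\sqrt{NQ}+Q}{\epsilon^a}+\frac{N^{1/3}Q^{2/3}}{\epsilon^{\max(a,4/3)}}.$$

Since $s\ge C_rS_0$, the bounds in cases 1–3 are also at least $MQ$ once $C_r$ is large in terms of $M$. $\square$
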